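# A sufficient condition for joint support set reconstruction with shifted copies of one measurement matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Ryu and Lee [1] proposed that $M=O(K+\frac KS\log\frac NK)$ noisy measurements per vector, all taken with one matrix, suffice to find the joint support of $S$ $K$-sparse vectors in $\mathbb R^N$. For arbitrary signals, this law fails with one fixed Gaussian matrix, but it is known to hold with $S$ independent ones. We ask whether it is enough to *shift* the single matrix between vectors, and we prove that any $S$ distinct cyclic shifts suffice. At a fixed per-entry signal-to-noise ratio $\rho$, the joint typical decoder then obeys the law. If also $K\to\infty$ and $\log(N/K)\gg S\log K$, it attains the leading constant that is optimal for independent matrices. For every $\rho\ge1/K$, least squares is optimal up to a constant factor and an additive $O(K)$. For signals of bounded dynamic range, we also give a polynomial-time decoder. The main tool is a maximal inequality that replaces the union bound, which fails for shifted matrices.

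**Keywords:** compressed sensing, joint support set, shifted matrices, maximal inequality

## 1. Introduction

In the multiple measurement vectors (MMV) model, $S$ sparse vectors with a common support are observed through one $M\times N$ matrix. Park, Ryu and Lee [1] analyzed a joint typical (JT) decoder for this model and arrived at the condition
$$M\ge C\Big(K+\frac KS\log\frac NK\Big).\tag{1}$$

Their argument needs a certain covariance matrix $\mathbf R$ to satisfy $\lambda_{\min}(\mathbf R)>\sigma^2$ for every incorrect support, where $\sigma^2$ is the noise variance. For a Gaussian measurement matrix, $\mathbf R=(\sigma^2\mathbf I_S+\mathbf X^T\mathbf X)\otimes\mathbf I_{M-K}$, where $\mathbf X$ consists of the signal rows that the incorrect support misses. When one row is missed and $S\ge2$, we have $\lambda_{\min}=\sigma^2$. This obstruction is real: identical signals give repeated measurements, and (1) is then insufficient (Theorem 9).

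Two remedies are known. One assumes diverse signals, with random coefficients [5] or high rank [4]. The other draws an independent matrix for each vector, as in Duarte *et al.* [3]. In that model, Park, Yu and Lee [2] proved a condition of the form (1).

Shifts and other transforms of one matrix have been studied through restricted isometries [6–8]. Those results treat a single sparse coefficient vector and lose logarithmic factors. Their group-sparse extension gives no gain for jointly sparse signals, as explained in [9, Sec. III-D].

Here, we keep one matrix and only move it, as happens when a mask slides across a scene. First, at fixed SNR, any $S$ distinct shifts restore (1) without any signal diversity. Second, the resulting conditions match the lower bounds for independent matrices, in the ranges stated in the abstract. Third, for bounded dynamic range, one draw of the matrix serves all signals with a polynomial-time decoder. These results rest on Lemma 2, which holds for any column distribution. It shows that reusing columns adds only $O(KS)$ to the exponent $K\log(N/K)$ of the union bound. This is the size of the term $K$ already present in (1).

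Sec. 2 gives the model. Sec. 3 introduces the decoder and proves the lemmas. Sec. 4 contains the theorems, and Sec. 5 concludes.

## 2. Notations and system model

We write $[N]=\{1,\dots,N\}$ and assume $N\ge3K$ and $r:=M-K\ge1$. Logarithms are natural unless a base is shown. The positive constants $C,c$ are absolute, $C_\rho,c_\rho$ depend only on $\rho$, and all may change from line to line. The projector onto the orthogonal complement of the column space of $\mathbf A$ is $\mathbf Q(\mathbf A)$. Note that $d\log(N/d)$ increases on $1\le d\le K$.

A *schedule* is a list of permutations $\pi_1,\dots,\pi_S$ of $[N]$ such that
$$\pi_s(j)\ne\pi_{s'}(j)\quad\text{for all } j \text{ and all } s\ne s'.$$
Any $S$ distinct cyclic shifts, in one or several dimensions, form a schedule. Throughout, the schedule is arbitrary, fixed, and known to the decoder.

Let $\mathbf F=[\mathbf f_1\cdots\mathbf f_N]\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $\mathbf F_s$ have $j$th column $\mathbf f_{\pi_s(j)}$. Its submatrix on a set $\mathcal J$ is $\mathbf F_{s,\mathcal J}$. The model is
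$$\mathbf y_s=\mathbf F_s\mathbf x_s+\mathbf n_s,\qquad s=1,\dots,S,$$
where the $\mathbf n_s\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent of each other and of $\mathbf F$. The $\mathbf x_s$ are deterministic and have a common support $\mathcal I$ of size $K$, with $|x_s(j)|\ge x_{\min}$ on $\mathcal I$. We set $\rho:=x_{\min}^2/\sigma^2$.

We use the tail bounds [14]
$$\mathbb P\{\chi_k^2\ge2k+3\tau\}\le e^{-\tau},\qquad \mathbb P\{|\chi_k^2/k-1|\ge\eta\}\le2e^{-k\eta^2/8}\quad(0<\eta<1).\tag{2}$$

Joining each *position* $j$ to the *columns* $\pi_1(j),\dots,\pi_S(j)$ gives a simple $S$-regular bipartite graph. Neighbors and distances refer to this graph.

## 3. Joint typical decoder

For $|\mathcal J|=K$, put
$$Z_{\mathcal J}:=\sigma^{-2}\sum_s\|\mathbf Q(\mathbf F_{s,\mathcal J})\mathbf y_s\|^2,\qquad D_{\mathcal J}:=\sigma^{-2}\sum_s\|\mathbf Q(\mathbf F_{s,\mathcal J})\mathbf F_s\mathbf x_s\|^2 .$$

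**Definition 1:** A set $\mathcal J$ is *$\eta$-typical* if $|Z_{\mathcal J}/(Sr)-1|<\eta$. The JT decoder succeeds if $\mathcal I$ is the only $\eta$-typical set.

This is the decoder of [1, 2], which goes back to [18], with $\delta=\eta\sigma^2r/M$. Its rank condition holds almost surely.

The usual analysis sums failure probabilities over all sets. To see why this breaks down, consider the sets of $n\ge2S$ positions that contain all neighbors of one column $t$. There are at least $(N/n)^{n/2}$ of them. The event $\|\mathbf f_t\|^2\le M/4$ has probability at least $e^{-CM}$, and it puts a short column into all $S$ submatrices of each such set. A union bound therefore cannot certify even one nearly isometric submatrix per set unless $M\ge cn\log(N/n)$. We replace it by the following lemma.

**Lemma 2:** Let $\mathbf f_1,\dots,\mathbf f_N$ be i.i.d. vectors with any law $\gamma$. Fix $\mathcal A\subset[N]$ and $1\le d\le N-|\mathcal A|$, and put $n=|\mathcal A|+d$. Let $g_1,\dots,g_S$ be positive measurable functions of $n$ vectors, symmetric in the last $d$, with $\int g_s\,d\gamma^{\otimes n}\le1$. For a $d$-set $\mathcal V\subset[N]\setminus\mathcal A$, write
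$$g_s(\mathcal V):=g_s\big((\mathbf f_{\pi_s(j)})_{j\in\mathcal A},(\mathbf f_{\pi_s(j)})_{j\in\mathcal V}\big).$$
Then for $\tau>0$, with probability at least $1-e^{-\tau}$,
$$\max_{\mathcal V}\sum_s\log g_s(\mathcal V)\le d\log\frac Nd+Cn\min\{S,\,n\log(eS)\}+\tau\min\{S,n\}.$$

The idea is that a column used $w$ times counts $w$ times in the sum, but it also ties up $w$ positions of the set. For one fixed set, overlaps are handled by Finner's inequality [10], or by the entropy argument of Gavinsky *et al.* [11], whose conditioning on the bad event we borrow. We also use the ideas of bounding selection bias by information [13] and of describing a set through a small fingerprint [12].

For $\mathcal U=\mathcal A\cup\mathcal V$, let $m(t)$ be the number of neighbors of column $t$ in $\mathcal U$. Equivalently, $m(t)=\#\{s:t\in\pi_s(\mathcal U)\}$. Thus $m(t)\le L:=\min\{S,n\}$ and $\sum_tm(t)=nS$.

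A *plan* runs through stages $w=L,L-1,\dots,1$. It asks finitely many yes/no questions about $\mathcal U$, each public or private, and it exposes columns. Its rules are as follows.

- Every action is determined by the earlier public answers.
- Every column with $m(t)\ge1$ is exposed. A column is exposed at most once, and only in a stage $w\ge m(t)$.
- When $t$ is exposed, for each $s$ the bit $\mathbf 1\{t\in\pi_s(\mathcal U)\}$ is either determined by the earlier public answers or asked as a private question for $s$.
- Each question has a *rate* $q\in(0,1]$, determined by the earlier public answers. Its *price* is $q$, plus $\log(1/q)$ if the answer is yes.

The *cost* of the plan is the sum of all prices, with each public price in stage $w$ multiplied by $w$.

**Lemma 3:** If a plan costs at most $B$ for every $\mathcal V$, then with probability at least $1-e^{-\tau}$,
$$\max_{\mathcal V}\sum_s\log g_s(\mathcal V)\le B+nS+L\tau.$$
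The term $nS$ can be omitted if each exposed column $t$ is exposed in stage exactly $m(t)$.

*Proof:* Suppose the inequality fails on an event of probability $p>0$. Let $\mathbb P'$ and $\mathbb E'$ refer to the law conditioned on this event, and run the plan on the lexicographically first maximizer $\mathcal V$. Let $t_k$ be the $k$th exposed column and $w_k$ its stage. Let $\mathcal H_k$ consist of the public answers and exposed vectors preceding this exposure.

A fixed string $z$ of public answers fixes the exposed indices. Hence
$$\mathbb P'\{\text{answers}=z,\ \text{exposed vectors}\in d\xi\}\le p^{-1}\gamma^{\otimes}(d\xi).\tag{3}$$
In particular, given $\mathcal H_k$, the vector $\mathbf f_{t_k}$ has a density $\ell_k$ with respect to $\gamma$. Put $i_k:=\log\ell_k(\mathbf f_{t_k})$.

First, we bound the $i_k$. Consider a reference process that answers yes with probability $q/(1+q)$ and draws exposed vectors independently from $\gamma$. It stops if its answers become inconsistent. Each answer has reference probability at least $e^{-\text{price}}$. By (3), the likelihood ratio of the history at the end of stage $w$ is at most $p^{-1}e^{c_w}$, where $c_w$ is the sum of the public prices in stages $\ge w$. Apply the chain rule for relative entropy and drop the nonnegative terms belonging to answers. This gives
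$$\mathbb E'\sum_{k:\,w_k\ge w}i_k\le\log(1/p)+\mathbb E'c_w.$$
Summing over $w$, we obtain
$$\mathbb E'\sum_kw_ki_k\le L\log(1/p)+\mathbb E'[\text{public cost}].\tag{4}$$

Second, fix $s$. Let $\mathcal B$ be a set of columns with at most $d$ elements outside $\pi_s(\mathcal A)$. Define $G(\mathcal B)$ by inserting these columns into $g_s$ and integrating the other arguments against $\gamma$. Columns of $\pi_s(\mathcal A)$ take their own slots, and the others take symmetric slots.

For a bit string $b$, put
$$e_k^b:=G(\mathcal B\cup\{t_k\})/G(\mathcal B),\qquad \mathcal B=\{t_l:l<k,\ b_l=1\},$$
with $e_k^b:=1$ if the ratio is undefined. As a function of $\mathbf f_{t_k}$, it has $\gamma$-integral one. Let $\nu_k$ be the reference law of the $k$th bit for $s$, which is a point mass if that bit is publicly determined. Define
$$\Psi_k:=\sum_{b\in\{0,1\}^k}\ \prod_{l\le k}\nu_l(b_l)\big(e_l^b\,e^{-i_l}\big)^{b_l},$$
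kept constant after the last exposure. Since $\mathbb E'[e_k^be^{-i_k}\mid\mathcal H_k]\le1$, we have $\mathbb E'\Psi_N\le1$.

In the term belonging to the true bits, the ratios telescope to $g_s(\mathcal V)/G(\emptyset)\ge g_s(\mathcal V)$. Jensen's inequality applied to that term gives
$$\mathbb E'\log g_s(\mathcal V)\le\mathbb E'\sum_{k:\,t_k\in\pi_s(\mathcal U)}i_k+\mathbb E'[\text{private prices for }s].\tag{5}$$

Last, sum (5) over $s$. The first terms add up to $\mathbb E'\sum_km(t_k)i_k$. If $m(t_k)=w_k$ always, this is the left side of (4). In general,
$$m(t_k)i_k\le m(t_k)+w_k(i_k-1)_+ .$$
The inequality $u(\log u-1)_+\le u\log u-u+1$ gives $\mathbb E'[(i_k-1)_+\mid\mathcal H_k]\le\mathbb E'[i_k\mid\mathcal H_k]$, and $w_k$ is determined by $\mathcal H_k$. Therefore
$$\mathbb E'\sum_s\log g_s(\mathcal V)\le B+nS+L\log(1/p),$$
without $nS$ in the special case. By the definition of the event, $\log(1/p)>\tau$. ∎

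*Proof of Lemma 2:* Scan the columns with $m(t)\ge1$ in order of nonincreasing $m(t)$, breaking ties by index. Call a column a *root* if it shares no neighbor with an earlier root. Roots have disjoint neighborhoods. Hence their values $m(t)$ sum to at most $n$, and to at most $d$ over the roots with no neighbor in $\mathcal A$.

We construct two plans. In both, stage $w$ begins by asking publicly, for every column $t$, whether $t$ is a root with $m(t)=w$. The rate is $S^{-3}$ if $t$ has a neighbor in $\mathcal A$, and $d/(NS^2)$ otherwise. The rates in one stage sum to at most $n/S^2$, so these questions cost at most
$$d\log(N/d)+3n\log S+n.\tag{6}$$

A vertex becomes *active* once it is within distance 3 of an announced root. At most $nS^3$ positions ever become active, and all neighbors of an active column are active. A column $t$ with $m(t)\ge1$ is within distance 2 of a root whose value is at least $m(t)$. Thus it is active in stage $m(t)$.

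*First plan.* Ask publicly, at rate $S^{-3}$, whether each newly active position belongs to $\mathcal U$. This determines $m$ on the active columns. Expose those with $m(t)=w$. No private question is needed, and the additional cost is at most $L(n+3n\log S)$. The special case of Lemma 3 gives the claim with $Cn^2\log(eS)$.

*Second plan.* Put $w_0:=S^{2/3}$. For each $\mathcal U$, fix a subset $\mathcal W\subset\mathcal U$ such that
$$|\mathcal W|\le CnS^{-1/3},\qquad \deg_{\mathcal W}(t)\ge\tfrac12S^{-1/3}m(t)\ \text{ whenever } m(t)>w_0,$$
where $\deg_{\mathcal W}(t)$ counts the neighbors of $t$ in $\mathcal W$. To obtain one, keep each element with probability $S^{-1/3}$, and then add all neighbors in $\mathcal U$ of each column that violates the condition. By Chernoff's bound, the expected size is at most $nS^{-1/3}+nS\exp(-S^{1/3}/8)\le CnS^{-1/3}$.

Define
$$\mu(t):=\min\{S,\ \max\{w_0,\ 2S^{1/3}\deg_{\mathcal W}(t)\}\}.$$
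Then $\mu(t)\ge m(t)$, and
$$\sum_{t:\,\mu(t)>w_0}\mu(t)\le 2S^{4/3}|\mathcal W|\le CnS.\tag{7}$$
Let $h(j)$ be the largest integer $w$ such that position $j$ has at least $w$ neighbors with $\mu\ge w$. Then $\lfloor w_0\rfloor\le h(j)\le S$. For an integer $w>w_0$, at most $CnS/w$ columns have $\mu\ge w$. Counting their edges gives
$$\#\{j:h(j)\ge w\}\le Cn(S/w)^2.\tag{8}$$

After the root questions, stage $w$ continues as follows. No question is repeated.

1. For each position within distance 5 of an announced root, ask publicly, at rate $S^{-5}$, whether it belongs to $\mathcal W$. This determines $\mu$ on the active columns and $h$ on the active positions.
2. For each active $j$ with $h(j)\ge w$, ask publicly whether $j\in\mathcal U$. The rate is $S^{-3}$ if $h(j)\le w_0$, and $(h(j)/S)^2$ otherwise.
3. Expose each active, unexposed column $t$ with $\mu(t)\ge w$. For each neighbor $\pi_s^{-1}(t)$ not yet asked about in step 2, ask the private question for $s$ at rate $\mu(t)/S$.

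Since $\mu\ge m$, every column with $m(t)\ge1$ is exposed in a stage $w\ge m(t)$. Thus this is a valid plan.

Step 1 costs at most $S(n+5|\mathcal W|\log S)\le CnS$.

In step 2, position $j$ is asked about in a stage at most $h(j)$. The positions with $h(j)\le w_0$ cost at most $w_0(n+3n\log S)\le CnS$. The others cost at most
$$\sum_{j:\,h(j)>w_0}\frac{h(j)^3}{S^2}+\sum_{j\in\mathcal U}2h(j)\log\frac S{h(j)}.$$
By (8), the range $2^{-k-1}S<h(j)\le2^{-k}S$ contributes at most $CnS2^{-k}$ to the first sum. The second sum is at most $nS$.

In step 3, a private question on an edge $(j,t)$ requires $\mu(t)\ge w\ge h(j)+1>w_0$. By (7), the private rates therefore sum to at most $CnS$. By the maximality of $h(j)$, at most $h(j)$ neighbors of $j$ have $\mu\ge h(j)+1$. Hence the yes answers for each $j\in\mathcal U$ add at most $h(j)\log(S/h(j))\le S$.

Together with (6), the cost is at most $d\log(N/d)+CnS$. Applying Lemma 3 to the better of the two plans completes the proof. ∎

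We now return to Gaussian columns. For a sufficiently large constant $C_0$, put
$$B_d:=d\log(N/d)+C_0\big(K\min\{S,K\log(eS)\}+\tau\min\{S,K\}\big).$$

**Lemma 4:** Fix $\theta_1,\dots,\theta_K>0$ and write $d=|\mathcal I\setminus\mathcal J|$. With probability at least $1-e^{-\tau}$, all $\mathcal J\ne\mathcal I$ satisfy
$$\theta_dD_{\mathcal J}\ge\tfrac{Sr}2\log(1+2\theta_dd\rho)-B_d.\tag{9}$$
With probability at least $1-2e^{-\tau}$, all $\mathcal J\neq\mathcal I$ satisfy
$$\theta_dZ_{\mathcal J}\ge\tfrac{Sr}2\log\big(1+2\theta_d(1+d\rho)\big)-B_d.\tag{10}$$

*Proof:* Fix $\mathcal T\subset\mathcal I$ of size $d$, and write $\mathcal J=(\mathcal I\setminus\mathcal T)\cup\mathcal V$. For a single $s$, the columns of $\mathbf F_s$ are independent. Hence the $s$th term $D_{\mathcal J,s}$ of $D_{\mathcal J}$ has the law of $a\chi_r^2$ with $a\ge d\rho$. It follows that
$$g_s=(1+2\theta_dd\rho)^{r/2}e^{-\theta_dD_{\mathcal J,s}}$$
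has mean at most one. It is also symmetric in the columns indexed by $\mathcal V$. Apply Lemma 2 with $\mathcal A=\mathcal I$ and $\tau'=\tau+K\log2$. A union bound over $\mathcal T$ gives (9).

For (10), use the $s$th term of $Z_{\mathcal J}$, and replace $d\rho$ by $1+d\rho$. Condition on the noise and apply Lemma 2 to $g_s/\mathbb E[g_s\mid\mathbf n_s]$. The denominators do not depend on $\mathcal V$, are independent, and have mean at most one. Their product thus exceeds $e^{\tau'}$ with probability at most $e^{-\tau'}$. Again take a union bound over $\mathcal T$. ∎

Call $s$ *$\alpha$-good* for $\mathcal U$ if $\|M^{-1}\mathbf F_{s,\mathcal U}^T\mathbf F_{s,\mathcal U}-\mathbf I\|\le\alpha$.

**Lemma 5:** Let $0<\alpha\le1/2$ and $M\ge C\alpha^{-2}(K+\frac KS\log\frac NK)$. With probability at least $1-1/N$, every $\mathcal U$ with $|\mathcal U|\le3K$ has at least $3S/4$ $\alpha$-good indices.

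*Proof:* It suffices to treat $|\mathcal U|=3K$. For an $M\times3K$ Gaussian matrix with singular values $\varsigma_i$, put $Y=(\max_i|\varsigma_i-\sqrt M|-\sqrt{3K})_+$. Then $\mathbb P\{Y>u\}\le2e^{-u^2/2}$ [15], so $\mathbb Ee^{Y^2/4}\le3$.

Apply Lemma 2 with $\mathcal A=\emptyset$, $d=3K$, $g_s=e^{Y^2/4}/3$ and $\tau=\log N$. Note that
$$\min\{S,K\}\log N\le K\log(N/K)+K\min\{S,K\}.\tag{11}$$
We obtain $\sum_sY_s^2\le C(KS+K\log(N/K))$ for all $\mathcal U$. By Markov's inequality, at least $3S/4$ indices satisfy $Y_s+\sqrt{3K}\le\alpha\sqrt M/3$. These indices are $\alpha$-good. ∎

## 4. Main results

We begin with the JT decoder. Let $\psi(u):=u-1-\log u$.

**Theorem 6:** Let $0<\eta<\min\{1,\rho\}$ and $\tau>0$. If
$$\frac{Sr}2\,\psi\Big(\frac{1+\eta}{1+d\rho}\Big)\ge B_d\qquad(d=1,\dots,K),\tag{12}$$
then the JT decoder fails with probability at most $2e^{-\tau}+2e^{-Sr\eta^2/8}$. In particular, fix $\rho$ and take $\eta=\frac12\min\{1,\rho\}$.

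(a) If $M\ge C_\rho(K+\frac KS\log\frac NK)$, the failure probability is at most $4/N$.

(b) If $M=K+1$ and $S\ge C_\rho(K\log\frac NK+K^2\log(2K))$, it is at most $4/N$.

(c) If $K\to\infty$, $\frac{\log(N/K)}{S\log K}\to\infty$, and $M\ge(2+\varepsilon)\frac{K\log(N/K)}{S\log K}$ for a fixed $\varepsilon>0$, it tends to zero.

*Proof:* First, $Z_{\mathcal I}\sim\chi^2_{Sr}$, so (2) bounds the probability that $\mathcal I$ is not typical.

Second, put $u_d=(1+\eta)/(1+d\rho)<1$ and $\theta_d=(1-u_d)/(2(1+\eta))$. Then $1+2\theta_d(1+d\rho)=1/u_d$. By (10) and (12),
$$\theta_dZ_{\mathcal J}\ge\tfrac{Sr}2(1-u_d)=\theta_d(1+\eta)Sr,$$
so no incorrect set is typical.

For fixed $\rho$, we have $\psi(u_d)\ge c_\rho$ and $|\psi(u_d)-\log d|\le C_\rho$. For (a) and (b), take $\tau=\log N$. By (11),
$$B_d\le CK\big(\log(N/K)+\min\{S,K\log(eS)\}\big).$$
Either hypothesis now implies both (12) and $Sr\eta^2/8\ge\log N$.

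For (c), take $\tau=K$ and put $\Lambda=K\log(N/K)/\log K$. Then $KS=o(\Lambda)$, so $B_d=d\log(N/d)+o(\Lambda)$ and $Sr\ge(2+\varepsilon-o(1))\Lambda$. For $d\le K/\log^2K$, we have $B_d=o(\Lambda)$. For larger $d$, we have $\psi(u_d)=(1+o(1))\log K$ and $B_d\le(1+o(1))\Lambda\log K$. Thus (12) eventually holds. ∎

To cover low SNR as well, we use the least squares decoder, which minimizes $Z_{\mathcal J}$. Put
$$M_0:=\max_{1\le d\le K}\frac{d\log(N/d)}{S\log(1+d\rho)}.$$

**Theorem 7:** If $\rho\ge1/K$ and $M\ge C(K+M_0+\tau)$, then $\mathcal I$ is the unique minimizer of $Z_{\mathcal J}$ with probability at least $1-e^{-\tau}-1/N$.

*Proof:* Take $\theta_d=\frac12\max\{1,1/(d\rho)\}$. The hypothesis gives $B_d\le\frac{Sr}4\log(1+2\theta_dd\rho)$. Hence (9) yields
$$D_{\mathcal J}\ge\tfrac{Sr}3\log(1+d\rho)\quad\text{for all }\mathcal J\ne\mathcal I.$$

Inside the column space of $\mathbf F_{s,\mathcal I\cup\mathcal J}$, let $\mathbf P_s$ and $\mathbf P_s'$ project onto the orthogonal complements of the column spaces of $\mathbf F_{s,\mathcal J}$ and $\mathbf F_{s,\mathcal I}$. Both have rank at most $d$. Using $\|\mathbf a+\mathbf b\|^2\ge\frac12\|\mathbf a\|^2-\|\mathbf b\|^2$, we get
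$$Z_{\mathcal J}-Z_{\mathcal I}=\sigma^{-2}\sum_s\big(\|\mathbf P_s\mathbf y_s\|^2-\|\mathbf P'_s\mathbf n_s\|^2\big)\ge\tfrac12D_{\mathcal J}-X-X',$$
where $X=\sigma^{-2}\sum_s\|\mathbf P_s\mathbf n_s\|^2$ and $X'=\sigma^{-2}\sum_s\|\mathbf P'_s\mathbf n_s\|^2$. Given $\mathbf F$, each is chi-square with at most $Sd$ degrees of freedom.

There are at most $(eN/d)^{2d}$ sets $\mathcal J$ for each $d$. Apply (2) with tail parameter $5d\log(eN/d)$. With probability at least $1-1/N$, all sets satisfy
$$X+X'\le4Sd+60d\log(N/d).$$
Since $\log(1+d\rho)\ge(d/K)\log2$, the hypothesis makes this smaller than $\frac{Sr}6\log(1+d\rho)$. ∎

Next, we add a vote to hard thresholding pursuit [16]. The *voting decoder* knows $K$ and $x_{\min}$, and starts from any $K$-set $\mathcal J$. For each $s$, it computes the least squares fit $\mathbf z_s$ supported on $\mathcal J$ and the vector
$$\mathbf b_s=\mathbf z_s+M^{-1}\mathbf F_s^T(\mathbf y_s-\mathbf F_s\mathbf z_s).$$
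Index $s$ votes for $j$ if $|b_s(j)|\ge x_{\min}/2$. The next set $\mathcal J'$ consists of $K$ positions with the most votes. The decoder stops after $\lfloor\log_2K\rfloor+1$ rounds.

**Theorem 8:** Let $\beta\ge1$ and
$$M\ge C\beta^2\Big(K+\frac KS\log\frac NK\Big)+\frac C\rho\Big(1+\frac{\log N}S\Big).$$
With probability at least $1-1/N$, the matrix $\mathbf F$ has the following property. For every support $\mathcal I$ and all signals with $x_{\min}\le|x_s(j)|\le\beta x_{\min}$ on $\mathcal I$, the voting decoder returns $\mathcal I$ with probability at least $1-1/N$ over the noise.

*Proof:* Fix an $\mathbf F$ satisfying Lemma 5 with $\alpha=1/(16\beta)$. For a round $\mathcal J\to\mathcal J'$, put $\mathcal T=\mathcal I\setminus\mathcal J$, $d=|\mathcal T|$, $d'=|\mathcal I\setminus\mathcal J'|$ and $\mathcal U=\mathcal I\cup\mathcal J\cup\mathcal J'$.

Let $s$ be good for $\mathcal U$. Write $\boldsymbol\Phi=\mathbf F_s/\sqrt M$ and $\mathbf E=\mathbf I-\boldsymbol\Phi_{\mathcal U}^T\boldsymbol\Phi_{\mathcal U}$. Padding vectors with zeros, we have on $\mathcal U$
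$$\mathbf b_s-\mathbf x_s=\mathbf E\big(\boldsymbol\Phi_{\mathcal J}^\dagger\boldsymbol\Phi_{\mathcal T}\mathbf x_{s,\mathcal T}-\mathbf x_{s,\mathcal T}\big)+\big(\mathbf E\boldsymbol\Phi_{\mathcal J}^\dagger+\boldsymbol\Phi_{\mathcal U}^T\big)\frac{\mathbf n_s}{\sqrt M}.$$
Since $\|\boldsymbol\Phi_{\mathcal J}^\dagger\boldsymbol\Phi_{\mathcal T}\|\le\alpha/(1-\alpha)$, the first term has norm at most $2\alpha\beta x_{\min}\sqrt d$. The matrix in the second term has norm at most 2.

Restrict the second term to the $2d'$ coordinates in $\mathcal I\triangle\mathcal J'$, and sum its squared norm over the good $s$. The result is at most $4\sigma^2X/M$, where, for each fixed pair $(\mathcal J,\mathcal J')$, $X$ is chi-square with at most $2d'S$ degrees of freedom.

The set $\mathcal J'\setminus\mathcal I$ receives at least as many votes as $\mathcal I\setminus\mathcal J'$. Hence at least $Sd'$ voting decisions on $\mathcal I\triangle\mathcal J'$ are wrong. The indices that are not good account for at most $Sd'/2$ of them. Each wrong decision requires $|b_s(j)-x_s(j)|\ge x_{\min}/2$. Thus
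$$\frac{Sd'}8\le\frac{Sd}{32}+\frac{8X}{M\rho}.$$
If $d'>d/2$, this forces $X>M\rho Sd'/128$.

For each $d'\ge1$, there are at most $(eN)^{6d'}$ pairs with $d<2d'$. By (2), with probability at least $1-1/N$, all of them satisfy $X\le4d'S+24d'\log(eN)$. By the hypothesis on $M$, this excludes $d'>d/2$. Every round therefore at least halves the number of missed indices. ∎

The necessary condition below is the standard Fano argument (see [17]). We include it for comparison.

**Theorem 9:** Let $\mathbf F_1,\dots,\mathbf F_S$ have any joint law under which each has i.i.d. $\mathcal N(0,1)$ entries. Suppose a decoder fails with probability at most $\varepsilon$ for every signal of Sec. 2. Then, for $1\le d\le K$,
$$\frac{SM}2\log(1+d\rho)\ge(1-\varepsilon)\log\binom{N-K+d}d-\log2 .$$
If all the matrices are equal, the left side can be replaced by $\frac M2\log(1+Sd\rho)$.

*Proof:* Let all nonzero entries equal $x_{\min}$. Fix $K-d$ support indices and choose the other $d$ uniformly. After the known part is subtracted, each observation has second moment $\sigma^2(1+d\rho)$. The Gaussian maximum entropy bound limits the mutual information, given the matrices, to $\frac{SM}2\log(1+d\rho)$. Fano's inequality gives the first claim. For equal matrices, the average of the $\mathbf y_s$ is a sufficient statistic with noise variance $\sigma^2/S$, which gives the second. ∎

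**Comments:** First, shifting changes the scaling. Fix $K$ and $\rho$, and require a vanishing failure probability as $N\to\infty$. With $S=\lceil\log N\rceil$, a fixed matrix needs $M=\Omega(\log N/\log\log N)$, while a shifted one needs only $M=O(1)$. At the value $M=K+1$ of [3], a fixed matrix needs $S\ge N^{2K/(K+1)-o(1)}$, while a shifted one needs only $S=O(\log N)$.

Second, independent matrices offer little more. For $\varepsilon\le1/2$ and large $N$, Theorem 9 gives $M\ge cM_0$. Thus Theorem 7 is optimal up to a constant factor and the additive $O(K)$. Taking $d=K$ shows that the constant 2 in Theorem 6(c) cannot be lowered, even with independent matrices.

Last, we do not claim that the additive $K$, or the term $K^2\log(2K)$ in Theorem 6(b), is necessary. The polynomial-time guarantee depends on the dynamic range $\beta$, whereas Theorems 6 and 7 do not.

## 5. Conclusions

The inverse relation between $M$ and $S$ proposed in [1] requires neither diverse signals nor independent matrices. At fixed per-entry SNR, it holds for one Gaussian matrix under every schedule, including a shift by one position per vector. The reason is that reusing columns adds only $O(KS)$ to the cost of searching over supports.
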